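# Tight Bounds on Sample Fluctuation and Sample Complexity for Pure State Certification with Local Random Measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local randomized measurements let an experiment collect its data before deciding which target state to certify. Chen and Zhang showed that this convenience has an exponential cost: for the $N$-qubit GHZ state, the high-order sample fluctuation of every fidelity witness grows at least as $(3/2)^{N/2}$. We determine the worst-case cost up to constant factors. It is governed by $R_N=\sqrt N\,(4/\pi)^N$. For each $2<\alpha<\infty$, the optimal $\alpha$-norm fluctuation is of order $R_N^{1-1/\alpha}$ for the GHZ state, and a weighted shadow overlap achieves this order for every target. Moreover, every pure state can be certified to infidelity $\epsilon$ with error probability $\delta$ from $O\big(R_N\log(1/\delta)/[\epsilon^2\log(1/\epsilon)]\big)$ local Haar measurements, whatever the local dimensions. The GHZ state requires this many, and no separable measurement scheme fixed before the target does better in the worst case.

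***Introduction.—*** As quantum devices grow, checking their output becomes a problem in its own right. The basic version is state certification, in which one decides whether a laboratory state equals a known pure target or has low fidelity with it [1]. Projecting onto the target is generally as hard as preparing it, so one would like to measure each site separately.

Randomized measurements are attractive here because the same data serve every target [2,3]. The shadow overlap certifies almost all states from polynomially many single-qubit measurements [4], and a constant number of copies is now known to suffice for almost all states [5,6]. Worst-case targets behave differently. Gupta, He and O'Donnell certify every state with $O(N)$ copies by adaptive, target-dependent measurements, and they show that some states need $2^{\Omega(N)}$ copies without adaptivity [7].

For local Haar measurements, Chen and Zhang [8] bounded the sample fluctuation of every fidelity witness from below. For the GHZ state and high moments, their observable-independent bound grows as $(3/2)^{N/2}\approx1.225^N$. Known upper bounds for arbitrary targets are far larger. The norm comparison of Lancien and Winter [9] gives $O(18^N)$ copies in any local dimension. For qubits, about $2^N$ copies suffice by direct fidelity estimation [10] or, when the laboratory state is pure, by Pauli tomography [11].

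In this work we close the gap. Let
$$R_N=\sqrt N\,(4/\pi)^N\approx\sqrt N\cdot1.273^N. \tag{1}$$
We show that the worst-case fluctuation has order $R_N^{1-1/\alpha}$ (Theorem 1) and that the worst-case number of copies has order $R_N$, with tight dependence on accuracy and confidence (Theorem 2). Thus the bound of Ref. [8] can be raised exponentially, and the raised bound is optimal: up to a constant factor, no target is harder than the GHZ state. The main work is the upper bound for all targets, which rests on Eq. (12). Three technical estimates are proved in the supplementary material.

***Setup.—*** Consider $N\geq1$ sites of finite dimensions $d_k\geq2$, a target $|\psi\rangle$, and a laboratory state $\rho$ with infidelity $\Delta=\Delta(\rho)=1-\langle\psi|\rho|\psi\rangle$. The letters $c,C$ denote positive universal constants, which may change from line to line. We write $\asymp$ for equality up to such constants.

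Measuring each site in a Haar-random basis returns a product of unit vectors $|\boldsymbol n\rangle$. Its density with respect to the uniform measure of total mass $\prod_kd_k$ is the Husimi function $\langle\boldsymbol n|\rho|\boldsymbol n\rangle$. The unobserved basis vectors carry no further information about $\rho$.

It is convenient to attach random lengths to the outcomes. Let $\gamma$ be the law of independent standard complex Gaussian vectors $z_k\in\mathbb C^{d_k}$, normalized by $\int|z_k\rangle\langle z_k|\,d\gamma=I$. Put
$$|z\rangle=\textstyle\bigotimes_k|z_k\rangle,\qquad P_\rho(z)=\langle z|\rho|z\rangle,\qquad d\mu=P_\psi\,d\gamma .$$
Under $P_\rho\,d\gamma$ the directions of the $z_k$ are distributed as $\boldsymbol n$. The lengths and phases are independent noise whose law does not depend on $\rho$. The two descriptions are therefore statistically equivalent. In particular, they give the same squared Hellinger distance
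$$H^2(\rho,\psi)=\int\big(\sqrt{P_\rho}-\sqrt{P_\psi}\big)^2d\gamma .$$
Every $P_\rho$ is a nonzero polynomial, so it is positive almost everywhere.

We use two measures of cost. Following Ref. [8], a *witness* is an integrable real estimator $\tilde\xi(\boldsymbol n)$ whose mean $\xi(\rho)$ satisfies $\xi(\psi)=1$ and $1-\xi(\rho)\geq\Delta(\rho)/\tau$ for all $\rho$, for some $\tau>0$. The optimal sample fluctuation is
$$\sigma_\alpha(\psi)=\inf_{\tilde\xi,\tau}\ \tau\,\|\tilde\xi-1\|_\alpha, \tag{2}$$
where the norm is that of $L^\alpha(\mu)$. This is the quantity controlled by the observable-independent bound of Ref. [8]. Second, an *$(\epsilon,\delta)$-test* is any decision rule on the outcomes of $M$ copies that accepts $\rho=|\psi\rangle\langle\psi|$, and rejects each $\rho$ with $\Delta\geq\epsilon$, with probability at least $1-\delta$.

Both costs will be controlled by one local quantity. Write $z_{-k}$ for the outcomes on all sites except $k$, and set
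$$|\psi_k\rangle=\langle z_{-k}|\psi\rangle,\qquad \hat\psi_k=\psi_k/\|\psi_k\|,\qquad \rho_k=\langle z_{-k}|\rho|z_{-k}\rangle .$$
The *conditional infidelity* is
$$v_k(\rho)=\frac{\operatorname{tr}\rho_k-\langle\hat\psi_k|\rho_k|\hat\psi_k\rangle}{\|\psi_k\|^2}. \tag{3}$$
It is the infidelity of the state left on site $k$, multiplied by the likelihood ratio of $z_{-k}$. It is linear in $\rho$, depends only on the directions $\boldsymbol n_{-k}$, and satisfies $\mathbb E_\mu v_k\leq1$. For any family $y=(y_k)$ we write $\overline y=N^{-1}\sum_k\mathbb E_\mu y_k$.

***Fidelity and Conditional Infidelity.—*** We bound the conditional infidelity from below in four steps. The idea is that revealing one more site separates two hypotheses no faster than it separates the two branches of a GHZ state.

**Step 1.** Call a function $W$ on $[0,\infty)^2$ *$\lambda$-admissible* if it is concave, homogeneous of degree one, and satisfies $0\leq W(p,q)\leq\lambda\min(p,q)$. In each variable, such a function is concave, nonnegative and zero at the origin, with initial slope at most $\lambda$. It is therefore nondecreasing and $\lambda$-Lipschitz in each variable.

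Let $X,Y$ be independent exponential variables of mean one, and define $(TW)(p,q)=\mathbb E\,W(pX,qY)$. For any positive semidefinite operators $Q,Q'$ on site $k$,
$$\int W\big(\langle z_k|Q|z_k\rangle,\langle z_k|Q'|z_k\rangle\big)\,d\gamma(z_k)\geq(TW)(\operatorname{tr}Q,\operatorname{tr}Q'). \tag{4}$$
This is proved in the supplementary material. In Blackwell's language [12], it says that two orthogonal pure states are the most informative pair of states on one site.

Set $b=\mathbb E\sqrt{XY}=\pi/4$. Reweight the law of $(X,Y)$ by $\sqrt{XY}/b$, and let $S_j$ be a sum of $j$ independent copies of $\log(X/Y)$ under the new law. The increments have density proportional to $\cosh^{-3}(s/2)$. For centered increments with a bounded density and finite variance, the local limit theorem [13] states that the density of $S_j/\sqrt j$ converges uniformly to a Gaussian density. Hence, for all $j\geq1$,
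$$\text{the density of }S_j\text{ is at most }C/\sqrt j,\qquad \Pr(|S_j|\leq1)\geq c/\sqrt j. \tag{5}$$

With $\lambda_j=b^{j/2}$, define
$$W_0(p,q)=\min(p,q),\qquad W_j(p,q)=\min\big\{(TW_{j-1})(p,q),\ \lambda_j\min(p,q)\big\}. \tag{6}$$
Each $W_j$ is $\lambda_j$-admissible. The truncation by $\lambda_j$ will make the errors from different sites summable. It costs only a constant factor, since a random-walk estimate in the supplementary material gives
$$W_N(1,1)\geq c/R_N. \tag{7}$$

**Step 2.** Let $A_0,\dots,A_N$ and $B_0,\dots,B_N$ be measurable sets of outcomes. Suppose that $A_k$ and $B_k$ do not depend on $z_k$ for $1\le k\le N$, and that $A_N\cap B_N=\emptyset$. We claim that
$$W_N\big(\mu(A_0),\mu(B_0)\big)\leq\sum_{k=1}^N\lambda_{N-k+1}\big[\mu(A_{k-1}\setminus A_k)+\mu(B_{k-1}\setminus B_k)\big]. \tag{8}$$

For a set $A$, let $[A]_k(z_1,\dots,z_k)=\int\mathbf 1_AP_\psi\,d\gamma(z_{k+1},\dots,z_N)$, and put
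$$I_k=\int W_{N-k}\big([A_k]_k,[B_k]_k\big)\,d\gamma .$$
Then $I_0$ is the left side of Eq. (8), and $I_N=0$ by disjointness.

Fix $z_1,\dots,z_{k-1}$. Since $A_k$ does not depend on $z_k$, we have $[A_k]_k=\langle z_k|Q|z_k\rangle$, where
$$Q=\int\mathbf 1_{A_k}|\psi_k\rangle\langle\psi_k|\,d\gamma(z_{k+1},\dots,z_N)\geq0,\qquad \operatorname{tr}Q=[A_k]_{k-1}.$$
The same holds for $B_k$. Equations (4) and (6) give
$$I_k\geq\int W_{N-k+1}\big([A_k]_{k-1},[B_k]_{k-1}\big)\,d\gamma .$$
Now $[A_k]_{k-1}\geq[A_{k-1}]_{k-1}-[A_{k-1}\setminus A_k]_{k-1}$, and likewise for $B_k$. By monotonicity and the Lipschitz property, $I_{k-1}-I_k$ is at most the $k$th term on the right of Eq. (8). Summing over $k$ proves the claim.

**Step 3.** Let $f\in L^2(\mu)$ be real, with median $m$. Put $f_0=f$ and $f_k=\mathbb E_\mu[f\mid z_{-k}]$. Define
$$\eta_0=t_0=0,\qquad\eta_k=\frac1{8(N-k+1)^2},\qquad t_k=t_{k-1}+\eta_{k-1}+\eta_k,$$
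so that $t_N\leq\pi^2/24<1/2$. For $r>0$, the sets
$$A_k=\{f_k\geq m+(1-t_k)r\},\qquad B_k=\{f_k\leq m+t_kr\}$$
satisfy the assumptions of Step 2.

On $A_{k-1}\setminus A_k$ and on $B_{k-1}\setminus B_k$ we have $|f_k-f_{k-1}|>(\eta_{k-1}+\eta_k)r$. Both sets therefore lie in $E_{k-1}\cup E_k$, where $E_k=\{|f-f_k|>\eta_kr\}$ and $E_0=\emptyset$. Also $\mu(A_0)\leq1/2\leq\mu(B_0)$, so the left side of Eq. (8) is at least $\mu(A_0)W_N(1,1)$. Using Eq. (7), and repeating the argument for $-f$, we obtain
$$\mu(|f-m|\geq r)\leq CR_N\sum_{k=1}^N\lambda_{N-k}\,\mu(|f-f_k|>\eta_kr). \tag{9}$$

**Step 4.** We apply Eq. (9) to a ratio of amplitudes, the same object that links the shadow overlap to a Markov chain in Refs. [4,5]. For an unnormalized vector $\phi$, let $\chi(z)=\langle z|\phi\rangle/\langle z|\psi\rangle$. Then $\mathbb E_\mu\chi=\langle\psi|\phi\rangle$ and
$$\operatorname{Var}_\mu\chi=\|\phi\|^2-|\langle\psi|\phi\rangle|^2 .$$

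Fix $z_{-k}$ and decompose
$$\langle z_{-k}|\phi\rangle=\|\psi_k\|\big(a_k\hat\psi_k+s_k\hat\psi_k^\perp\big),$$
where $\hat\psi_k^\perp$ is a unit vector orthogonal to $\hat\psi_k$ and $s_k\geq0$. Then $\chi=a_k+s_k\zeta'/\zeta$, with $\zeta=\langle z_k|\hat\psi_k\rangle$ and $\zeta'=\langle z_k|\hat\psi_k^\perp\rangle$. Under $\mu(\cdot\mid z_{-k})$, the variable $|\zeta|^2$ has density $ue^{-u}$, and $\zeta'$ is an independent standard complex Gaussian. Thus $a_k=\mathbb E_\mu[\chi\mid z_{-k}]$ and $\Pr(|\zeta'/\zeta|^2>x)=\mathbb E\,e^{-x|\zeta|^2}=(1+x)^{-2}$. It follows that
$$\mu\big(|\chi-a_k|>t\mid z_{-k}\big)=\frac{s_k^4}{(s_k^2+t^2)^2}. \tag{10}$$

Let $\rho$ have infidelity $\Delta>0$. For $f=\operatorname{Re}\chi$ and $f=\operatorname{Im}\chi$, use
$$\operatorname{Var}_\mu f\leq\mathbb E_\mu(f-m)^2\leq\frac\Delta4+\int_{\Delta/4}^\infty\mu\big(|f-m|\geq\sqrt x\big)\,dx .$$
Insert Eqs. (9) and (10), and note that for $0<\eta\leq1$,
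$$\int_{\Delta/4}^\infty\frac{s^4\,dx}{(s^2+\eta^2x)^2}=\frac{s^4}{\eta^2(s^2+\eta^2\Delta/4)}\leq\frac4{\eta^4}\min\Big(s^2,\frac{s^4}\Delta\Big).$$
Adding the real and imaginary parts gives
$$\operatorname{Var}_\mu\chi\leq\frac\Delta2+CR_N\sum_{k=1}^N\frac{\lambda_{N-k}}{\eta_k^4}\,\mathbb E_\mu\min\Big(s_k^2,\frac{s_k^4}\Delta\Big). \tag{11}$$

Now draw $\phi$ from the circular complex Gaussian law with covariance $\rho$. The left side of Eq. (11) averages to $\Delta$. For fixed $z_{-k}$, the variable $s_k^2$ is the squared norm of a complex Gaussian vector, hence a nonnegative combination of independent exponentials. Its mean is $v_k(\rho)$, so its second moment is at most $2v_k^2$. The minimum in Eq. (11) therefore averages to at most $2\min(v_k,v_k^2/\Delta)$.

The coefficients satisfy $\sum_k\lambda_{N-k}\eta_k^{-4}\leq8^4\sum_{j\geq1}j^8b^{(j-1)/2}\leq C$. The order of the sites was arbitrary, so we may average over its $N$ cyclic shifts. We conclude that there is a universal constant $C_0\geq 1$ such that
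$$\boxed{\ \overline{\min\big(v,\ v^2/\Delta\big)}\ \geq\ \frac{\Delta}{C_0R_N}\ } \tag{12}$$
for every target $\psi$ and every state $\rho$ with $\Delta>0$.

The weaker statement $\overline v\geq\Delta/(C_0R_N)$ is a spectral gap bound. Estimating so small a mean with a bounded estimator would give only $M=O(R_N^2)$ at constant accuracy. The term $v^2/\Delta$ says in addition that the conditional infidelity cannot be spread thinly over all outcomes. This is what reduces $R_N^2$ to $R_N$.

***Example 1: GHZ State.—*** Let $|G_\pm\rangle=(|0\cdots0\rangle\pm|1\cdots1\rangle)/\sqrt2$ and take $\psi=G_+$. Under $\gamma$, the quantities $p=|\langle z|0\cdots0\rangle|^2$ and $q=|\langle z|1\cdots1\rangle|^2$ are independent products of $N$ exponential variables. The relative phase $\vartheta$ of the two amplitudes is uniform and independent of them. With $s=\log(p/q)$ and $D=\cosh(s/2)+\cos\vartheta$,
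$$P_{G_+}=\sqrt{pq}\,D,\qquad g:=\frac{P_{G_-}}{P_{G_+}}-1=-\frac{2\cos\vartheta}D .$$
Reweighting $\gamma$ by $\sqrt{pq}/b^N$ turns $s$ into $S_N$. By Eq. (5), every nondecreasing $\Psi\geq0$ satisfies
$$\mathbb E_\mu\Psi(|g|)=b^N\,\mathbb E_{s=S_N,\vartheta}\big[D\,\Psi(|g|)\big]\leq\frac C{R_N}\int_{\mathbb R}\int_0^{2\pi}D\,\Psi(2/D)\,d\vartheta\,ds. \tag{13}$$

We have $D\asymp s^2+(\vartheta-\pi)^2$ for $|s|\leq1$, and $D\asymp e^{|s|/2}$ for $|s|\geq1$. For $\Psi(x)=x^\beta$ with $1<\beta<2$, the integral therefore converges, and $\|g\|_\beta\leq C_\beta R_N^{-1/\beta}$. For $\beta=1$, the equality in Eq. (13) gives $\|g\|_1=b^{N-1}$.

As in Ref. [8], we now use Hölder's inequality, but we evaluate the dual norm under $\mu$ itself. For any witness and $1/\alpha+1/\beta=1$,
$$1/\tau\leq\xi(G_+)-\xi(G_-)=-\mathbb E_\mu\big[g(\tilde\xi-1)\big]\leq\|g\|_\beta\,\|\tilde\xi-1\|_\alpha .$$
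Hence
$$\sigma_\alpha(G_+)\geq c_\alpha R_N^{1-1/\alpha}\quad(2<\alpha<\infty),\qquad\sigma_\infty(G_+)\geq(4/\pi)^{N-1}. \tag{14}$$

We will also need the dephased state $\rho_\epsilon=(1-\epsilon)|G_+\rangle\langle G_+|+\epsilon|G_-\rangle\langle G_-|$, which has infidelity $\epsilon$. Since $(\sqrt{1+x}-1)^2\leq\min(x^2,|x|)$, Eq. (13) gives
$$H^2(\rho_\epsilon,G_+)\leq\frac C{R_N}\iint\min\Big(\frac{\epsilon^2}D,\epsilon\Big)d\vartheta\,ds\leq\frac{C\epsilon^2\log(e/\epsilon)}{R_N}. \tag{15}$$
The last step uses polar coordinates about $(s,\vartheta)=(0,\pi)$, split at radius $\sqrt\epsilon$.

***Example 2: Weighted Shadow Overlap.—*** In this example the sites are qubits and $\psi$ is arbitrary. Put $\omega_k=3|\langle\boldsymbol n_k|\hat\psi_k\rangle|^2-1\in[-1,2]$. The randomized shadow overlap of Refs. [4,8] is $N^{-1}\sum_k\omega_k$. The one-qubit shadow identity [3] reads
$$\int\frac{d\boldsymbol n_k}{2\pi}\,\langle\boldsymbol n_k|Q|\boldsymbol n_k\rangle\,\omega_k=\langle\hat\psi_k|Q|\hat\psi_k\rangle,$$
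where $d\boldsymbol n_k$ is area on the Bloch sphere. For bounded weights $w_k(\boldsymbol n_{-k})$, it shows that
$$\tilde\xi=1-\frac1N\sum_kw_k(1-\omega_k)\qquad\text{has mean}\qquad\xi(\rho)=1-\overline{w\,v(\rho)}. \tag{16}$$

First take $w=1$. Equation (12) shows that the relaxation time of the randomized shadow overlap, its smallest valid $\tau$, is at most $C_0R_N$ for every target. This is tight. For $\psi=G_+$ and $\rho=|G_-\rangle\langle G_-|$, one has $\|\psi_k\|^2v_k=2pq/(p+q)$, with $p,q$ now formed from $N-1$ sites. Therefore $\overline v=b^{N-1}\mathbb E\operatorname{sech}(S_{N-1}/2)\leq C/R_N$.

Suitable weights reduce the fluctuation further. Let $R=C_0R_N$ and
$$\mathcal K=\{w:\ 0\leq w_k\leq R,\ \ \overline{w^2}\leq R\}.$$
For a given $\rho$ with $\Delta>0$, put $y_k=\min(1,v_k/\Delta)$ and $Z=\overline{yv}/\Delta$. Equation (12) says that $Z\geq1/R$. Since $\overline{y^2}\leq Z$, the weight $w=y/Z$ lies in $\mathcal K$, and it satisfies $\overline{wv}=\Delta$. When $\Delta=0$, the weight $w=0$ does the same. Thus
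$$\min_\rho\max_{w\in\mathcal K}\big[\overline{w\,v(\rho)}-\Delta(\rho)\big]\geq0 .$$

The states form a compact convex set, and $\mathcal K$ is convex and weak-$*$ compact in $L^\infty$. The bracket is affine and continuous in each argument, because $v_k\in L^1(\mu)$. Under these conditions Sion's minimax theorem [14] allows the minimum and maximum to be exchanged. A single $w\in\mathcal K$ therefore works for all $\rho$.

With this weight, Eq. (16) is a witness with $\tau=1$. For $2\leq\alpha<\infty$, Jensen's inequality gives
$$\|\tilde\xi-1\|_\alpha^\alpha\leq2^\alpha\,\overline{w^\alpha}\leq2^\alpha R^{\alpha-1},$$
and $\|\tilde\xi-1\|_\infty\leq2R$. Together with Eq. (14), this proves our first main result.

**Theorem 1.** *Every $N$-qubit pure state satisfies $\sigma_\alpha(\psi)\leq CR_N^{1-1/\alpha}$ for all $2\leq\alpha\leq\infty$, and one weighted shadow overlap achieves all of these bounds. For each $2<\alpha<\infty$ there is $c_\alpha>0$ such that, for all $N$,*
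$$c_\alpha R_N^{1-1/\alpha}\leq\sigma_\alpha(G_+)\leq\sup_\psi\sigma_\alpha(\psi)\leq CR_N^{1-1/\alpha}. \tag{17}$$
*At the endpoint, $\sigma_\infty(G_+)\geq(4/\pi)^{N-1}$.*

The base $(4/\pi)^{1-1/\alpha}$ exceeds the large-$\alpha$ value $\sqrt{3/2}$ of Ref. [8] as soon as $\alpha\geq7$.

***Protocol Independent Bound.—*** A test need not average a witness, so we now bound the number of copies directly. The local dimensions are again arbitrary. Define $\Lambda(v)=v^2\log(e/v)$ for $0\le v\leq1$ and $\Lambda(v)=v$ for $v\geq1$. A one-site calculation in the supplementary material shows that
$$H^2(\rho,\psi)\geq c\,\mathbb E_\mu\Lambda(v_k)\qquad\text{for every }k. \tag{18}$$
We have $\Lambda(v)\geq\Delta\log(e/\Delta)\min(v,v^2/\Delta)$. This is immediate for $v\leq\Delta$, and for $v\geq\Delta$ it holds because $\Lambda(v)/v$ is nondecreasing. Averaging Eq. (18) over $k$ and using Eq. (12) gives
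$$H^2(\rho,\psi)\geq\frac{c\,\Delta^2\log(e/\Delta)}{R_N} \tag{19}$$
for all $\psi$ and $\rho$. This matches Eq. (15).

To turn Eq. (19) into a test, we use the classical least-favorable construction for convex hypotheses [15]. A related minimax method is applied to fidelity estimation in Ref. [16]. Let $\rho_*$ minimize $H^2(\rho,\psi)$ over the compact convex set $\{\Delta(\rho)\geq\epsilon\}$, and put
$$L=\sqrt{P_\psi/P_{\rho_*}},\qquad a_*=\int\sqrt{P_\psi P_{\rho_*}}\,d\gamma=1-\tfrac12H^2(\rho_*,\psi).$$
The function $L$ depends only on $\boldsymbol n$.

For any $\rho$ in this set and $0<t\leq1$, optimality gives
$$\int\sqrt{P_\psi}\ \frac{\sqrt{(1-t)P_{\rho_*}+tP_\rho}-\sqrt{P_{\rho_*}}}t\,d\gamma\leq0 .$$
The integrand is at least $-\sqrt{P_\psi P_{\rho_*}}$. Fatou's lemma as $t\to0$ therefore yields $\int LP_\rho\,d\gamma\leq a_*$. Also $\int L^{-1}P_\psi\,d\gamma=a_*$.

Accept when $\prod_{i=1}^ML(\boldsymbol n^{(i)})\geq1$. By Markov's inequality, Eq. (19) and the monotonicity of $\Lambda$, both error probabilities are at most
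$$a_*^M\leq\exp\big[-cM\epsilon^2\log(e/\epsilon)/R_N\big]. \tag{20}$$

For the converse we allow a larger class of measurements. A *separable measure-first scheme* applies a separable POVM to each copy. The list of POVMs may be random, but it is chosen independently of the target and of the outcomes. Adaptive local measurements within a copy are allowed, and the decision rule may depend on the target.

Refining a POVM can only help, so we may write the $i$th one as $|\boldsymbol n\rangle\langle\boldsymbol n|\,\nu_i(d\boldsymbol n)$. Taking traces shows that $\nu_i$ has total mass $\prod_kd_k$. Let $U$ be a product of independent Haar unitaries. Let $H_i^2$ be the squared Hellinger distance between the outcome laws of $U|G_+\rangle$ and $U\rho_\epsilon U^\dagger$ on copy $i$. For each fixed $\boldsymbol n$, the vector $U^\dagger|\boldsymbol n\rangle$ is a uniformly random product state. Hence
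$$\mathbb E_UH_i^2=H^2(\rho_\epsilon,G_+).$$

Suppose $\epsilon\leq1/2$. Since $\rho_\epsilon\geq\frac12|G_+\rangle\langle G_+|$, the affinity $1-H_i^2/2$ is at least $1/2$, and so it is at least $e^{-H_i^2}$. Affinities multiply over independent copies. The two errors of any test between densities $P$ and $P'$ sum to at least $\int\min(P,P')\geq\frac12\big(\int\sqrt{PP'}\big)^2$.

If the scheme admits an $(\epsilon,\delta)$-test for every target $U|G_+\rangle$, then averaging over $U$ and the list of POVMs and using Jensen's inequality gives
$$2\delta\geq\tfrac12\,\mathbb E\,e^{-2\sum_iH_i^2}\geq\tfrac12\exp\big[-2MH^2(\rho_\epsilon,G_+)\big]. \tag{21}$$
For local Haar measurements no average over $U$ is needed, so Eq. (21) holds for the single target $G_+$. Equations (15), (20) and (21) prove our second main result.

**Theorem 2.** *Let $0<\epsilon\leq1/2$ and $0<\delta\leq1/8$, and set*
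$$M_*=\sqrt N\Big(\frac4\pi\Big)^N\frac{\log(1/\delta)}{\epsilon^2\log(1/\epsilon)}. \tag{22}$$
*For all $N$ and all local dimensions $d_k\geq2$:*

1. *Every pure state has an $(\epsilon,\delta)$-test using local Haar measurements on at most $CM_*$ copies.*
2. *Every such test for the GHZ state needs at least $cM_*$ copies.*
3. *Every separable measure-first scheme needs at least $cM_*$ copies for some local rotation of the GHZ state.*

***Discussions.—*** We have determined the worst-case cost of certification with local Haar measurements, both as a fluctuation and as a number of copies. The constant $\pi/4$ is the affinity between the Husimi functions of two orthogonal states on one site, and it does not depend on the dimension.

Two consequences follow. First, the continuous ensemble is exponentially better in the worst case than uniformly random Pauli bases. In those bases $G_+$ and $G_-$ give identical statistics unless no qubit is measured along $Z$. That event has probability $(2/3)^N$, so $\Omega((3/2)^N)$ copies are needed. Second, a site in Theorem 2 may be a block of qubits, and the cost then depends only on the number of blocks. At constant accuracy, independent Haar measurements on fixed blocks certify all $n$-qubit pure states with polynomially many copies exactly when there are $O(\log n)$ blocks.

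Some questions remain. At $\alpha=\infty$, the bounds of Theorem 1 differ by a factor of order $\sqrt N$. Our constants are not optimized, and we give no efficient algorithm for finding the weights $w_k$ or the state $\rho_*$. Finally, our tests are required to accept only the exact target, and we do not address tolerance to constant preparation noise.

## Supplementary Material

### Comparison of two states on one site

Here we prove Eq. (4). Put $p=\operatorname{tr}Q$ and $q=\operatorname{tr}Q'$. Both sides vanish if $pq=0$, so assume $p,q>0$. By the spectral theorem, $(Q,Q')$ is a convex combination of pairs $(p|x\rangle\langle x|,q|y\rangle\langle y|)$ with unit vectors $x,y$. Since $W$ is concave, it suffices to treat such a pair. When $x\perp y$, the variables $|\langle z_k|x\rangle|^2$ and $|\langle z_k|y\rangle|^2$ are independent exponentials, and Eq. (4) is an equality. We show that this case minimizes the left side.

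The function $u\mapsto W(u,1)$ is concave, nondecreasing, bounded and Lipschitz, and it vanishes at $0$. Its right derivative therefore equals $\varpi((u,\infty))$ for a finite positive measure $\varpi$ on $(0,\infty)$. Integrating and using homogeneity gives
$$W(u,u')=\int\min(u,tu')\,\varpi(dt).$$
Absorbing $t$ into $q$, we may thus assume $W=\min$.

Project $z_k$ onto a two-dimensional subspace containing $x$ and $y$, and let $\ell$ be the squared length of the projection. Then $|\langle z_k|x\rangle|^2=\ell V$ and $|\langle z_k|y\rangle|^2=\ell V'$. Here $V$ and $V'$ are each uniform on $[0,1]$, and the pair $(V,V')$ is independent of $\ell$. We have
$$\mathbb E\min(pV,qV')=\int_0^\infty\Pr(pV>h,\ qV'>h)\,dh\geq\int_0^\infty\big[\Pr(pV>h)+\Pr(qV'>h)-1\big]_+dh .$$
This is the classical Fréchet bound. The right side does not depend on $x$ or $y$. Equality holds when $V'=1-V$, which is the case $x\perp y$. This proves Eq. (4).

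### Lower bound on the function $W_N$

Here we prove Eq. (7). Let $\kappa=\log(1/b)$, let $K\geq1$ be a constant to be chosen, and put $S_0=0$. Define
$$h_j(s)=\Pr\big(|s+S_i|\leq K+\kappa(j-i)\ \text{ for all }0\leq i\leq j\big).$$
For $j\geq1$, this satisfies $h_j(s)=\mathbf 1_{|s|\leq K+\kappa j}\,\mathbb E\,h_{j-1}(s+S_1)$. We claim that for $p,q>0$ and $s=\log(p/q)$,
$$W_j(p,q)\geq e^{-K/2}\,b^j\sqrt{pq}\;h_j(s). \tag{S1}$$

There is nothing to prove unless $|s|\leq K+\kappa j$. In that case
$$\lambda_j\min(p,q)=b^{j/2}\sqrt{pq}\,e^{-|s|/2}\geq e^{-K/2}b^j\sqrt{pq}.$$
This settles $j=0$ and bounds the second entry of the minimum in Eq. (6). For the first entry, induction and the definition of $S_1$ give
$$(TW_{j-1})(p,q)\geq e^{-K/2}b^{j-1}\sqrt{pq}\ \mathbb E\Big[\sqrt{XY}\,h_{j-1}\Big(s+\log\frac XY\Big)\Big]=e^{-K/2}b^j\sqrt{pq}\ \mathbb E\,h_{j-1}(s+S_1).$$
This proves Eq. (S1).

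It remains to show that $h_N(0)\geq c/\sqrt N$. A union bound gives
$$h_N(0)\geq\Pr(|S_N|\leq1)-\sum_{j=1}^N\Pr\big(|S_N|\leq1,\ |S_N-S_{N-j}|>K-1+\kappa j\big). \tag{S2}$$
The increments are symmetric and have exponential tails. We can therefore fix $\theta>0$ with $\log\mathbb E\,e^{\theta S_1}\leq\theta\kappa/2$. Chernoff's bound then yields
$$\Pr(|S_j|>K-1+\kappa j)\leq2e^{-\theta(K-1)-\theta\kappa j/2}.$$

Condition on the last $j$ increments. By Eq. (5), the event $|S_N|\leq1$ has conditional probability at most $C/\sqrt{N-j+1}$; for $j=N$ this is trivial. Since $j(N-j+1)\geq N$, this probability is at most $C\sqrt{j/N}$. The sum in Eq. (S2) is therefore at most
$$\frac{Ce^{-\theta K}}{\sqrt N}\sum_{j\geq1}\sqrt j\,e^{-\theta\kappa j/2},$$
with $C$ independent of $K$. For a sufficiently large universal $K$, this is less than half of the lower bound on $\Pr(|S_N|\leq1)$ in Eq. (5). Equation (S1) now gives $W_N(1,1)\geq cb^N/\sqrt N=c/R_N$.

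### Hellinger distance and conditional infidelity

Here we prove Eq. (18). Fix $z_{-k}$, and put
$$u=|\langle z_k|\hat\psi_k\rangle|^2,\qquad a=\frac{\langle\hat\psi_k|\rho_k|\hat\psi_k\rangle}{\|\psi_k\|^2},\qquad v=v_k(\rho).$$
Under $\gamma$ the variable $u$ is exponential with mean one, and
$$P_\psi=\|\psi_k\|^2u,\qquad\mathbb E_\gamma[P_\rho\mid u,z_{-k}]=\|\psi_k\|^2(au+v).$$
The function $x\mapsto(\sqrt x-\sqrt y)^2$ is convex, and the marginal of $\mu$ on $z_{-k}$ is $\|\psi_k\|^2d\gamma$. Jensen's inequality gives $H^2(\rho,\psi)\geq\mathbb E_\mu J$, where
$$J=\int_0^\infty\big(\sqrt{1+\varphi(u)}-1\big)^2ue^{-u}\,du,\qquad\varphi(u)=a-1+\frac vu .$$

Let $\Phi(x)=\min(x^2,|x|)$. For $x\geq-1$ we have $(\sqrt{1+x}-1)^2\geq x^2/(4+2x)\geq\Phi(x)/6$. Hence
$$J\geq c\int_0^2\Phi(\varphi(u))\,u\,du .$$
We eliminate $a$ through the identity $v/u=2[\varphi(u)-\varphi(2u)]$. It implies
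$$\Phi(v/u)\leq16\big[\Phi(\varphi(u))+\Phi(\varphi(2u))\big].$$
Integrating against $u\,du$ on $[0,1]$, and substituting $u\to u/2$ in the last term, gives
$$J\geq c\int_0^1\Phi(v/u)\,u\,du .$$
The last integral equals $v^2+v^2\log(1/v)$ for $v\leq1$ and $v$ for $v\geq1$. It is therefore exactly $\Lambda(v)$, which proves Eq. (18).
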